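# An Elementary Analysis of Corruption-Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit offline reinforcement learning in linear MDPs when an adversary may rewrite an $\epsilon$ fraction of the data. Zhang, Chen, Zhu and Sun showed that pessimistic value iteration with a robust regression oracle competes with every policy of finite relative condition number. We prove this theorem, for the same algorithm and at the same rate, using no tail bound other than Markov's inequality. Their ridge parameter is large enough for the empirical covariance to be controlled one entry at a time, so the proof needs no net, martingale inequality or matrix concentration theorem. We also obtain their $\Omega(Hd\epsilon)$ lower bound from an MDP with a single state. Finally, a separate argument shows that the oracle can be replaced by constrained least squares on truncated labels.

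## 1 Introduction

In offline reinforcement learning (RL), the learner chooses a policy from logged transitions and cannot test it in the environment. When the log covers only part of the state-action space, the standard remedy is pessimism: each estimated value is lowered by a bonus that measures its uncertainty (Jin, Yang and Wang, 2021). Zhang, Chen, Zhu and Sun (2021), henceforth ZCZS, carried this approach over to contaminated logs. Their main algorithmic result, Theorem 3.3, bounds the suboptimality under partial coverage, and their Theorem 3.1 gives a minimax lower bound.

Their upper bound imports two results. One is the extended value difference lemma of Cai et al. (2020). The other is a covariance estimate of Zanette, Cheng and Agarwal (2021), proved with a martingale Bernstein inequality and a net of the sphere. Such estimates also follow from the matrix Chernoff theorem (Tropp, 2012; see Zanette and Wainwright, 2022), which moves the work into trace inequalities for the matrix exponential. Mourtada and Rosasco (2022) avoid matrix concentration for ridge regression through exchangeability, obtaining bounds in expectation.

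Later work on corruption extends the oracle-based approach to Markov games (Nika et al., 2024) and sparse MDPs (Tran et al., 2026), or uses uncertainty weighting in a different corruption model (Ye et al., 2023). Here we stay with the original problem and ask:

*How little machinery do the guarantees of ZCZS require?*

Our answer has three parts.

1. We prove their partial-coverage theorem from first principles (Theorem 3.2). A row-sum estimate replaces the imported covariance lemma, and one telescoping sum handles the dynamics.
2. We prove their lower bound without the tree construction (Theorem 3.1).
3. We attain their rate with no oracle assumption (Theorem 3.3). The first two results do not depend on this one.

The algorithm, the bonus and the final trace bound are due to ZCZS. The telescoping sum is the core of the arguments of Cai et al. and of Jin, Yang and Wang. Combining entrywise concentration with Gershgorin's bound is familiar from compressed sensing (Haupt et al., 2010). Our observation is that, after whitening, it works at the ridge level that ZCZS already use.

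## 2 Preliminaries

We write $\|x\|_A=\sqrt{x^\top Ax}$, and $\lesssim$ hides absolute constants only.

**Environment.** The MDP has horizon $H$ and initial distribution $\mu_0$. Let $J(\pi)$ be the expected total reward of a policy $\pi$, and let $d^\pi$ be the average over $h\in[H]$ of the law of $(s_h,a_h)$ under $\pi$. Set
$$\mathrm{SubOpt}(\pi,\tilde\pi)=J(\tilde\pi)-J(\pi),\qquad (\mathbb Bf)(s,a)=\mathbb E[r+f(s')\mid s,a].$$

**Assumption 2.1 (Linear MDP).** A known feature map $\phi$ takes values in the unit ball of $\mathbb R^d$, and $P(\cdot\mid s,a)=\phi(s,a)^\top\mu(\cdot)$. Rewards have mean $\phi(s,a)^\top\theta\in[0,1]$ and $\sigma^2$-subgaussian noise. Moreover $\|\theta\|\le\sqrt d$, and $\|\int f\,d\mu\|\le\sqrt d$ whenever $0\le f\le1$.

The last condition is the normalization $\|\mu(\mathcal S)\|\le\sqrt d$, as it is used in Lemma A.1 of ZCZS.

**Clean data collection.** The $N$ clean tuples $(\tilde s_i,\tilde a_i,\tilde r_i,\tilde s_i')$ are i.i.d. The state-action pair has law $\nu$, and the MDP supplies the reward and next state. Let $\Sigma=\mathbb E_\nu[\phi\phi^\top]$. The *relative condition number* $\kappa$ of a comparator $\tilde\pi$ is the least number such that $\mathbb E_{d^{\tilde\pi}}[\phi\phi^\top]\preceq\kappa\Sigma$.

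**Contamination model.** The learner never sees the clean sample.

**Assumption 2.2 ($\epsilon$-contamination).** After reading all the clean tuples, an adversary replaces at most $\epsilon N$ of them by arbitrary elements of $\mathcal S\times\mathcal A\times\mathbb R\times\mathcal S$. The learner receives the resulting tuples $(s_i,a_i,r_i,s_i')$.

Write $\phi_i=\phi(s_i,a_i)$ and $\tilde\phi_i=\phi(\tilde s_i,\tilde a_i)$. As in ZCZS, $H$ divides $N$. Fix $\delta\in(0,1/2]$ and put
$$n=\frac NH,\qquad \ell=\log\frac N\delta,\qquad \lambda=\frac{64\,d\ell}{n},\qquad \rho=\epsilon+\lambda,\qquad \gamma=\sigma+H,\qquad M=\Sigma+\rho I.$$

The learner calls a regression oracle on $n$ pairs $(\phi_i,\,r_i+V(s_i'))$. The target of such a call is $w=\theta+\int V\,d\mu$.

**Assumption 2.3 (Robust least-square oracle).** Each call made by the algorithm returns, with probability at least $1-\delta/(2H)$, a vector $\hat w$ such that
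$$\|\hat w-w\|_\Sigma\le\alpha:=\gamma\sqrt{c_2\Big(\frac{p(d)}n+\epsilon\Big)},\qquad \|\hat w\|\le H\sqrt d .$$
Here $p$ is a polynomial, and $c_2\ge1$ is polylogarithmic in $H/\delta$.

**Remark 2.1 (What is assumed of the oracle).** Assumption 2.3 makes explicit two things that the proof in ZCZS uses.

First, they state the accuracy guarantee for a fixed target and then apply it at every call. Since the adversary sees the whole sample, splitting the data does not by itself make later targets independent of the clean data on which they are fitted. Pensia, Jog and Loh (2020) point out the same dependence in regression. The guarantee is therefore used as a hypothesis on the calls.

Second, they use the norm bound when they add a ridge to $\Sigma$, and some such bound is necessary. Take $H=1$, two actions with features $e_1,e_2$, $\theta=(1/2,0)$, and data on the first action only. The output $(1/2,K)$ has zero $\Sigma$-error. Yet for large $K$ the algorithm picks the second action and loses $1/2$ against a comparator with $\kappa=1$.

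Theorem 3.3 needs neither hypothesis.

## 3 Algorithms and Main Results

We analyze the algorithm of ZCZS, with a bonus scale $\beta>0$.

> **Algorithm 1 (R-LSVI).**
>
> 1. Split the indices of the received data uniformly at random into folds $D_1,\dots,D_H$ of size $n$. Set $\hat V_{H+1}=0$.
> 2. For $h=H,\dots,1$:
>    - Obtain $\hat w_h$ from the oracle applied to $\{(\phi_i,\ r_i+\hat V_{h+1}(s_i'))\}_{i\in D_h}$.
>    - Set $G_h=\frac1n\sum_{i\in D_h}\phi_i\phi_i^\top$, $\ \Lambda_h=\frac35(G_h+\rho I)$ and $\Gamma_h=\beta\|\phi\|_{\Lambda_h^{-1}}$.
>    - Let $\hat Q_h$ be $\phi^\top\hat w_h-\Gamma_h$ clipped to $[0,H-h+1]$.
>    - Let $\hat\pi_h$ be greedy for $\hat Q_h$, and set $\hat V_h(s)=\max_a\hat Q_h(s,a)$.
> 3. Return $\hat\pi$.

Let $w_h=\theta+\int\hat V_{h+1}\,d\mu$ be the target at step $h$. Since $0\le\hat V_{h+1}\le H-h$, Assumption 2.1 gives
$$\mathbb B\hat V_{h+1}=\phi^\top w_h\in[0,H-h+1],\qquad \|w_h\|\le H\sqrt d. \tag{1}$$

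### 3.1 Minimax Lower-bound

**Theorem 3.1 (Minimax lower bound).** Consider linear MDPs with one state, $d\ge2$ actions and features $\phi(a)=e_a$. For every $N$, $\epsilon\in(0,1]$, distribution $\nu$ and possibly randomized learner, there are Bernoulli rewards and an adversary that changes only rewards such that
$$\mathrm{SubOpt}(\hat\pi,\pi^*)\ge\frac H2\min\Big\{1,\frac{d\epsilon}{100}\Big\}.$$
This holds with probability at least $3/4$ if $d\ge5$, and at least $9/20$ if $2\le d\le4$.

The minimum cannot be removed, since no gap exceeds $H$. The proof, in Appendix A, places all the reward on one rarely sampled action and lets the adversary erase it.

### 3.2 Robust Learning without Coverage

**Theorem 3.2 (Robust learning without coverage).** Under Assumptions 2.1–2.3, run Algorithm 1 with any $\beta\ge3\alpha+6H\sqrt{d\rho}$. With probability at least $1-\delta$, simultaneously for all comparators $\tilde\pi$ with $\kappa<\infty$,
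$$\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le10H\beta\sqrt{d\kappa}. \tag{2}$$
In particular, the choice
$$\beta=6\sqrt{c_2}\left(\gamma\sqrt{\frac{Hp(d)}N}+(\gamma+2H\sqrt d)\sqrt\epsilon+H\sqrt{d\lambda}\right) \tag{3}$$
gives
$$\mathrm{SubOpt}(\hat\pi,\tilde\pi)\le\tilde O\left(\frac{(\sigma+H)\sqrt{H^3\kappa}\,\mathrm{poly}(d)}{\sqrt N}+\big((\sigma+H)H+H^2\sqrt d\big)\sqrt{d\kappa\epsilon}\right). \tag{4}$$

**Remark 3.1 (Comparison with the original statement).** Bound (4) is that of Theorem 3.3 of ZCZS. The bonus (3) is the one derived in their Appendix C, with the factor $6$ absorbed in the absolute constant that they leave unspecified in $c_2$. Their main text prints the last term without the factor $H$ that appears in their proof.

The proof compares everything with the single deterministic matrix $M$. It has one probabilistic step and one deterministic step.

**Lemma 3.1 (Contaminated covariance).** With probability at least $1-\delta/2$, we have $M/25\preceq\Lambda_h\preceq9M$ for all $h$.

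To see why, whiten the features by $M^{-1/2}$. The sampling error in each entry of the covariance is at most a variance term plus $1/(4d)$, where the $1/d$ comes from the factor $d$ in $\lambda$. The variance terms in a row add up to at most $1/4$. Each absolute row sum is thus at most $1/2$, and so is the operator norm.

**Lemma 3.2 (From regression error to suboptimality).** Suppose that $M/25\preceq\Lambda_h\preceq9M$ and $\|\hat w_h-w_h\|_M\le\beta/3$ for all $h$. Then (2) holds for every comparator with $\kappa<\infty$.

Both lemmas and the theorem are proved in Appendix B.

### 3.3 Robust Learning without an Oracle

Let $b=H+\sigma\sqrt{8\ell}$. *Truncated least squares* clips every label to $[-b,b]$ and then minimizes the squared loss over the ball $\|w\|\le H\sqrt d$. This is a convex program.

**Theorem 3.3 (No oracle is needed).** Under Assumptions 2.1 and 2.2 alone, run Algorithm 1 with truncated least squares and
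$$\beta=C\ell\left(\frac{\gamma d^{3/2}}{\sqrt n}+(\gamma+H\sqrt d)\sqrt\epsilon\right),$$
where $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$, bounds (2) and (4) hold for all comparators with $\kappa<\infty$, and $\mathrm{poly}(d)=d^2$ in (4).

**Remark 3.2 (Why truncation suffices).** An $\epsilon$ fraction of bounded errors moves a least-squares fit by order $\sqrt\epsilon$, as Ye et al. (2023) note in their model. Bound (4) already allows this much. The proof, in Appendix C, combines this observation with the discretization of value functions of Jin et al. (2020), which handles the dependence between folds.

## 4 Discussions and Conclusion

The partial-coverage guarantee of ZCZS follows from a scalar tail bound, a row sum and a telescoping sum, and their lower bound already holds with one state. We have not revisited their results on uniform coverage or on unknown $\epsilon$. Two limitations remain.

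1. The row-sum argument uses the factor $d$ in $\lambda$. This costs nothing in Theorem 3.2, but matrix concentration would permit a smaller ridge.
2. The upper bounds scale as $\sqrt\epsilon$ and the lower bound as $\epsilon$. Our arguments leave this gap unchanged.

# Appendices

## A Proof of the Minimax Lower-bound

**Proof of Theorem 3.1.** Put $k=\min\{d,5\}$ and $\eta=\min\{1,d\epsilon/100\}$. Order the actions so that $\nu(1)\le\dots\le\nu(d)$. For $j\le k$ we then have $\nu(j)\le1/(d-k+1)\le5/d$.

For $j\le k$, let $\mathcal M_j$ pay $\mathrm{Bernoulli}(\eta)$ on action $j$ and zero on all other actions. This is a linear MDP with $\theta=\eta e_j$ and $\mu=(1,\dots,1)$. The adversary sets every nonzero reward to zero if its budget allows, and otherwise does nothing. The expected number of nonzero rewards is $N\eta\nu(j)\le\epsilon N/20$. By Markov's inequality, the budget suffices with probability at least $19/20$.

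Let $\pi^0$ be the learner's output on the sample with all rewards set to zero. Its law does not depend on $j$. At most one action has $d^{\pi^0}(j)>1/2$, so some $j\le k$ satisfies $\Pr[d^{\pi^0}(j)>1/2]\le1/k$. In this $\mathcal M_j$, with probability at least $19/20-1/k$, the learner returns $\pi^0$ and loses $H\eta\,(1-d^{\pi^0}(j))\ge H\eta/2$. ∎

## B Proof of the Upper-bound

**Proof of Lemma 3.1.** Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with $|X|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm X}\le\exp(\pm\mathbb EX+\mathbb EX^2)$. Markov's inequality applied to $\exp(\pm\sum_iX_i)$ gives
$$\Big|\frac1n\sum_iX_i-\mathbb EX\Big|\le\mathbb EX^2+\frac{4\ell}n\qquad\text{with probability at least }1-2e^{-4\ell}. \tag{5}$$

*Clean data.* The split is independent of the clean sample, so the clean tuples in each fold are i.i.d. Put
$$\tilde G_h=\frac1n\sum_{i\in D_h}\tilde\phi_i\tilde\phi_i^\top,\qquad F=M^{-1/2}(\tilde G_h-\Sigma)M^{-1/2}.$$
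We show that, with probability at least $1-\delta/4$, every fold has $\|F\|_{\rm op}\le1/2$. If $d>N$, this always holds, because $\|F\|_{\rm op}\le1/\rho$ and $\rho\ge2$. So let $d\le N$.

For $(s,a)\sim\nu$, the vector $u=M^{-1/2}\phi(s,a)$ satisfies $\rho\|u\|^2\le1$ and $\mathbb E[uu^\top]\preceq I$. Apply (5) to $X=\rho u_ju_k/4$ and use $\rho n\ge64d\ell$ to get
$$|F_{jk}|\le\frac\rho4\,\mathbb E[u_j^2u_k^2]+\frac1{4d}.$$
This holds for all $j,k,h$ except with probability $2d^2He^{-4\ell}\le2\delta^4\le\delta/4$. Summing along a row,
$$\sum_k|F_{jk}|\le\frac14\,\mathbb E\big[u_j^2\,\rho\|u\|^2\big]+\frac14\le\frac12 .$$
No eigenvalue exceeds the largest absolute row sum in modulus, as one sees from the largest coordinate of an eigenvector. Since $F$ is symmetric, $\|F\|_{\rm op}\le1/2$. Equivalently,
$$\tfrac12M\preceq\tilde G_h+\rho I\preceq\tfrac32M. \tag{6}$$

*Contaminated data.* Let $m=\lceil6\rho n\rceil$. The split is drawn after the adversary acts, so any $m$ specified positions in a fold are all corrupted with probability at most $\epsilon^m$. The probability that some fold contains at least $m$ corrupted tuples is therefore at most
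$$H\binom nm\epsilon^m\le H\Big(\frac{en\epsilon}m\Big)^m\le H2^{-m}\le He^{-4\ell}\le\frac\delta4 .$$
Outside this event, each fold has at most $6\rho n$ corrupted tuples, so $\|G_h-\tilde G_h\|_{\rm op}\le6\rho$. Each of $G_h+\rho I$ and $\tilde G_h+\rho I$ is then at most $7$ times the other. Together with (6), this gives $\frac3{70}M\preceq\Lambda_h\preceq\frac{63}{10}M$, which implies the lemma. ∎

**Proof of Lemma 3.2.** By Cauchy–Schwarz and $\Lambda_h\preceq9M$,
$$|\phi^\top(\hat w_h-w_h)|\le3\|\hat w_h-w_h\|_M\,\|\phi\|_{\Lambda_h^{-1}}\le\Gamma_h.$$
Hence $\phi^\top\hat w_h-\Gamma_h$ lies between $\mathbb B\hat V_{h+1}-2\Gamma_h$ and $\mathbb B\hat V_{h+1}$. By (1), clipping can only move it toward $\mathbb B\hat V_{h+1}$, and never past it. Using $\Lambda_h\succeq M/25$, we obtain
$$0\le\mathbb B\hat V_{h+1}-\hat Q_h\le2\Gamma_h\le10\beta\|\phi\|_{M^{-1}}. \tag{7}$$

For any policy $\pi$, telescope $r_h+\hat V_{h+1}(s_{h+1})-\hat V_h(s_h)$ along a trajectory:
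$$J(\pi)-\mathbb E_{\mu_0}\hat V_1=\sum_{h=1}^H\mathbb E_\pi\big[(\mathbb B\hat V_{h+1})(s_h,a_h)-\hat V_h(s_h)\big].$$
We always have $\hat V_h(s_h)\ge\hat Q_h(s_h,a_h)$, with equality under $\hat\pi$. By (7), the right side is nonnegative for $\pi=\hat\pi$, and at most $10H\beta\,\mathbb E_{d^{\tilde\pi}}\|\phi\|_{M^{-1}}$ for $\pi=\tilde\pi$. Subtracting the two identities proves (2), because
$$\big(\mathbb E_{d^{\tilde\pi}}\|\phi\|_{M^{-1}}\big)^2\le\operatorname{tr}\big(M^{-1}\mathbb E_{d^{\tilde\pi}}[\phi\phi^\top]\big)\le\kappa\operatorname{tr}(M^{-1}\Sigma)\le\kappa d.\qquad∎$$

**Proof of Theorem 3.2.** With probability at least $1-\delta$, the conclusion of Lemma 3.1 holds and all $H$ oracle calls succeed. On this event, (1) gives
$$\|\hat w_h-w_h\|_M\le\|\hat w_h-w_h\|_\Sigma+\sqrt\rho\,\|\hat w_h-w_h\|\le\alpha+2H\sqrt{d\rho}\le\beta/3,$$
and Lemma 3.2 yields (2). The choice (3) is admissible because $\sqrt{x+y}\le\sqrt x+\sqrt y$ and $c_2\ge1$. Substituting it into (2) and using $H\sqrt{d\lambda}\le8\gamma d\sqrt{H\ell/N}$ gives (4). ∎

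## C Proof of the Oracle-free Bound

**Proof of Theorem 3.3.** Since $\phi^\top\mu(\mathcal S)=1$ everywhere, testing the definition of $\kappa$ on the vector $\mu(\mathcal S)$ shows that $\kappa\ge1$. Thus (2) is trivial when $\beta>1$, and we assume $\beta\le1$. For $C\ge2$, this implies $Hd^{3/2}\le\sqrt n$. No implied constant below depends on $C$.

We use three events, which together have probability at least $1-\delta$.

*Covariances.* The event from the proof of Lemma 3.1 has probability at least $1-\delta/2$. On it, the lemma and (6) hold, and every fold has at most $6\rho n$ corrupted tuples.

*Rewards.* Except with probability $2Ne^{-4\ell}\le\delta/4$, all clean reward noises have absolute value at most $\sigma\sqrt{8\ell}$. In that case no uncorrupted label is truncated.

*Residuals.* For $V:\mathcal S\to[0,H]$, define
$$z_i(V)=\tilde r_i+V(\tilde s_i')-(\mathbb BV)(\tilde s_i,\tilde a_i),\qquad u_i=M^{-1/2}\tilde\phi_i,\qquad g_h(V)=\frac1n\sum_{i\in D_h}z_i(V)\,u_i .$$
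Fix $V$, and condition on the split and the clean state-action pairs. The $z_i(V)$ are then independent and centered, and they are $\gamma^2$-subgaussian by Hoeffding's lemma and Hölder's inequality. So for each coordinate $j$, with probability at least $1-2e^{-t}$,
$$g_h(V)_j^2\le\frac{2t\gamma^2}{n^2}\sum_{i\in D_h}u_{ij}^2. \tag{8}$$
By (6), the right side is at most $3t\gamma^2/n$.

Whatever the adversary does, $\hat V_{h+1}$ has the form
$$s\mapsto\max_a\ \mathrm{clip}_{[0,H-h]}\big(\phi(s,a)^\top w-\|A\phi(s,a)\|\big).$$
For $h=H$, take $w=0$ and $A=0$. For $h<H$, take $w=\hat w_{h+1}$ and $A=\beta\Lambda_{h+1}^{-1/2}$. All entries of $w$ and $A$ lie in $[-N,N]$, because $H\sqrt d\le N$, $\beta\le1$ and $\Lambda_{h+1}\succeq I/n$.

Rounding these entries to the nearest multiples of $N^{-2}$ changes the function by at most $d/N^2\le1/N$ at every state. For each $h$, the rounded functions belong to a fixed family of size at most $(2N^3+1)^{d+d^2}\le e^{6d^2\ell}$. With $t=10d^2\ell$, inequality (8) holds for all $h$, all $j$ and all members of these families, except with probability $2dHe^{-4\ell}\le\delta/4$.

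Rounding changes each $z_i$ by at most $2/N$. By (6), it therefore changes $g_h$ by at most $(2/N)\sqrt{3d/2}$. We conclude that
$$\|g_h(\hat V_{h+1})\|\lesssim\gamma\sqrt{d^3\ell/n}\qquad\text{for all }h. \tag{9}$$

*The regression error.* Work on these three events and fix $h$. Put $\Delta=\hat w_h-w_h$ and $z_i=z_i(\hat V_{h+1})$, and let $\zeta_i$ be the $i$th truncated label minus $\phi_i^\top w_h$. Then $|z_i|\le b$, and $|\zeta_i|\le2b$ by (1). On uncorrupted indices, $\zeta_i\phi_i=z_i\tilde\phi_i$.

By (1), $w_h$ is feasible, so its squared loss is at least that of $\hat w_h$. Expand the squares, then apply Cauchy–Schwarz to the at most $6\rho n$ corrupted terms:
$$\frac12\|\Delta\|_{G_h}^2\le\frac1n\sum_{i\in D_h}\zeta_i\,\phi_i^\top\Delta\le\|g_h(\hat V_{h+1})\|\,\|\Delta\|_M+2b\sqrt{6\rho}\,\big(\|\Delta\|_{G_h}+\|\Delta\|_{\tilde G_h}\big).$$
Since $\|\Delta\|\le2H\sqrt d$, we also have $\rho\|\Delta\|^2\le2H\sqrt{d\rho}\,\|\Delta\|_M$. Lemma 3.1 and (6) give
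$$\|\Delta\|_M^2\lesssim\|\Delta\|_{G_h}^2+\rho\|\Delta\|^2,\qquad \|\Delta\|_{G_h}+\|\Delta\|_{\tilde G_h}\lesssim\|\Delta\|_M.$$
Combining these inequalities with (9),
$$\|\Delta\|_M\lesssim\gamma\sqrt{\frac{d^3\ell}n}+(b+H\sqrt d)\sqrt\rho\lesssim\ell\left(\frac{\gamma d^{3/2}}{\sqrt n}+(\gamma+H\sqrt d)\sqrt\epsilon\right).$$
For $C$ large enough, it follows that $\|\Delta\|_M\le\beta/3$. Lemma 3.2 gives (2), and substituting $\beta$ gives (4) with $\mathrm{poly}(d)=d^2$. ∎
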